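\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\emph{Proof.}\ }{\hfill\rule{8pt}{8pt}\medskip}
\newcommand{\Rp}{\widetilde{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Cost of Pipelining and of Uninterrupted Uploads\\
in Peer-to-Peer File Dissemination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the uplink-sharing model of Mundinger, Weber and Weiss, a server disseminates
$M$ file parts to $N$ peers, constrained only by upload capacities. With equal
capacities pipelining is free: every part after the first adds one round to the
makespan. We ask what pipelining costs when capacities differ, and whether the
cost depends on the rule that uploads cannot be paused. We consider centralized
schedules without network coding and compare the minimal number of rounds with
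$M+H$, where $H$ is an explicit estimate of the time needed for one part. If
uploads can be paused, the worst-case excess over networks of at most $N$ peers
is $\Theta(\log\log\log N)$ for every $M\geq\log_2N$. In the original model it is
$\Theta\bigl(\log\log\log N+\sqrt{\min\{\log N,\log\log M\}}\bigr)$ over the same
range. The lower bounds need only capacities that are within a factor of two of
each other. It follows that pausing saves $\Theta(\sqrt{\log N})$ rounds in the
worst case over $M$ and the capacities, and that in either model $M+H$ is always
within $O(\log\log(M+H))$ of the optimum.
\end{abstract}

\section{Introduction}

A server holds a file of $M$ equal parts, and each of $N$ peers wants all of them.
A peer may pass on any part that it has completely received. When all upload
capacities are equal, one part can be spread in $\lfloor\log_2N\rfloor+1$ rounds,
and each further part costs exactly one more round. Thus the best latency and the
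best throughput can be had together. We ask how far this survives when the
capacities differ, and whether it matters that an upload, once begun, must run to
its end.

\subsection{P2P background and related work}

Mundinger, Weber and Weiss \cite{mww} introduced the uplink-sharing model as a
benchmark for peer-to-peer (P2P) systems. They proved the formula just described.
For general capacities they gave a mixed integer program of exponential size and
a closed formula for the fluid limit $M=\infty$. Their model assumes that
concurrent uploads share capacity equally and are never interrupted, and they
asked whether these assumptions can be relaxed.

The closest work on unequal capacities concerns live streaming. Liu \cite{liu}
studied the least delay of one part and of a stream of parts. Mathieu
\cite{mathieu} showed that if several peers may cooperate on one upload, then the
least delay of one part is $\sum_k1/U(k)$, where $U(k)$ is the sum of the $k$
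largest capacities. He conjectured that forbidding cooperation costs at most a
factor $1/\ln2$ and an additive term. Our quantity $H$ is this sum divided by
$\ln2$, up to $O(1)$. For streams, Mathieu showed that the worst delay can be
$\Omega(N)$, and he obtained good delays when there is spare capacity. We assume
no spare capacity. This is the main difficulty, because wasting any fixed fraction
of it may cost a number of rounds proportional to $M$.
\medskip

Call $1/M$ of the fluid makespan a \emph{round}. We prove that, for all
capacities, the minimal number of rounds is at least $M+H-6$ and at most
\begin{align*}
&M+H+O(\log\log H) &&\text{if uploads can be paused,}\\
&M+H+O\bigl(\log\log H+\sqrt{\min\{H,\log\log M\}}\bigr) &&\text{in the model of \cite{mww}.}
\end{align*}
Here $H\leq\log_2N+2$. We also construct networks which show that each of the two
error terms is necessary. The first arises because successive parts compete for
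the fastest peers. The second arises because a peer that can afford neither to
idle nor to pause must start its uploads at regular times, and the times of
different peers need not fit together. To our knowledge neither effect has been
identified before.

\subsection{Scheduling background and related work}

For equal capacities the formula also holds in the simultaneous send/receive
model \cite{kc,bks}. For one message and unequal speeds, Khuller and Kim
\cite{kk} proved NP-hardness and gave an approximation scheme. Goetzmann, Harks
and Klimm \cite{ghk} dropped fair sharing from the model of \cite{mww} and
included download capacities. They proved strong NP-hardness and gave
approximation algorithms with multiplicative guarantees. Erlebach et al.\
\cite{eggt} continue this line for one part. Emdin, Guerraoui and Paramonov
\cite{egp} treat many packets on general graphs with unit edge capacities, where
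they determine the time without coding up to a logarithmic factor. Our setting
has neither download nor edge constraints, and for it we find the order of the
additive error.

We borrow several ideas. Successive parts are carried by disjoint sets of peers,
as in \cite{split,liu}. Limiting the number of uploads per peer leads to
generalized Fibonacci numbers, as in \cite{bianchi}. The lower bounds use mean
busy times \cite{goemans}, the entropy identity for binary trees, and the counting
argument behind Little's law.

\subsection{Outlook}

Section~\ref{s:model} defines the two models and gives two elementary bounds.
Section~\ref{s:upper} constructs schedules for general capacities.
Section~\ref{s:pause} shows that pipelining has an unbounded cost even with
pausing. Section~\ref{s:nopause} shows that the cost is larger without pausing,
and collects the worst-case results. Section~\ref{s:disc} discusses what remains
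open.

\section{The Uplink-Sharing Model with and without Pausing}\label{s:model}

The server and the peers are called \emph{nodes}. Their upload capacities are
$C_S>0$ and $C_1,\ldots,C_N\geq0$, and the file has size 1. An \emph{upload}
carries one whole part from a node that already holds it to any peer. Parts are
not coded and downloads are unconstrained. The fluid makespan
\cite[Theorem 4]{mww} is
\[
T_\infty=\max\Bigl\{\frac1{C_S},\frac{N}{C_S+C_1+\cdots+C_N}\Bigr\}.
\]
We measure data in parts and time, which remains continuous, in rounds of length
$T_\infty/M$. The capacities become $c_0=C_ST_\infty$ and $c_i=C_iT_\infty$. They
do not depend on $M$, and
\begin{equation}\label{e:norm}
c_0\geq1,\qquad c:=c_0+c_1+\cdots+c_N\geq N,
\end{equation}
with equality in at least one place.

In the model of \cite{mww}, a node divides its capacity equally among its open
uploads (\emph{fair sharing}) and never suspends one (\emph{continuity}). Let $R$
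be the minimal makespan in rounds. By \cite[Lemma 1]{mww}, $R$ is unchanged if
every node is required to make one upload at a time, at full rate, and we shall
assume this. In the model \emph{with pausing}, a node may divide its capacity in
any time-varying way, with rate zero allowed. Let $\Rp\leq R$ be the infimum of
the makespans in that model. In both models we discard redundant uploads, so that
each peer is sent each part exactly once.

Let $u_1\geq\cdots\geq u_{N+1}$ be the capacities $c_0,\ldots,c_N$ in order. We
call the position of a node in this list its \emph{rank}. Put
$U(k)=u_1+\cdots+u_k$, with $U(0)=0$ and linear interpolation between integers.
Define
\begin{equation}
n=\lfloor\log_2N\rfloor+1,\qquad a_j=\frac{2^j}{U(2^j)},\qquad
H=\sum_{j=0}^{n-1}a_j .
\end{equation}
So $1/a_j$ is the mean capacity of the fastest $2^j$ nodes. The function $x/U(x)$
is nondecreasing and at most $1+1/N$. Hence
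\[
a_j\leq a_{j+1}\leq2a_j,\qquad a_j\leq2,\qquad H\leq\log_2N+2 .
\]
For equal capacities $H=n$, and the formula of \cite{mww} reads $R=M+H-1$.

All implied constants are absolute. We write $\log x$, without a base, for
$\log_2\max\{x,2\}$.

\begin{lemma}\label{l:lower}
For all $N$, $M$ and capacities, $\Rp\geq M+H-6$.
\end{lemma}

\begin{proof}
Consider either all uploads, or all uploads of one part. Let $x_e(t)$ be the
fraction of upload $e$ that is done at time $t$, and put
$\Phi=1+\sum_e(2^{x_e}-1)$. Call a node active if it is the server or has
completely received one of these uploads. For active $i$ let $w_i=2^x$, where $x$
is the largest fraction among its unfinished uploads, or 0 if there are none. Then
$w_i\leq2$ and $\sum_iw_i\leq\Phi$. While $\Phi\leq N+1$ we therefore have, almost
everywhere,
\[
\frac{d}{dt}\log_2\Phi\leq\frac1\Phi\sum_ic_iw_i\leq\frac{U(\Phi/2)}{\Phi/2}.
\]
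So $\Phi$ needs time at least $a_{j-1}$ to rise from $2^j$ to $2^{j+1}$, and time
at least $a_0+\cdots+a_{n-3}\geq H-4$ to rise from 2 to $N+1$.

Suppose $c_0=1$. By time $M-1$ the server has spent less than one unit of work on
some part. For this part $\Phi<2$, since $2^x-1\leq x$ on $[0,1]$. Its final value
is $N+1$, so the makespan is at least $M+H-5$.

Otherwise $c=N$, and we consider all uploads. When $\Phi$ reaches $N+1$, the work
done is at most $N/\ln2<2N$. The remaining work takes at least $M-2$ rounds.
\end{proof}

The next lemma lets us assume that $N$ is large. It is a rounding of the two-hop
strategy of \cite{mww}; compare \cite[Theorem 3]{mathieu}.

\begin{lemma}\label{l:small}
For all $N$, $M$ and capacities, $R\leq M+N^2$.
\end{lemma}

\begin{proof}
The case $N=1$ is trivial. Otherwise, by \eqref{e:norm}, there are $w_i\geq0$ with
sum 1 such that $(N-1)w_0\leq c_0-1$ and $(N-1)w_i\leq c_i$ for $i\geq1$. Peer $i$
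relays $\lfloor w_iM\rfloor$ parts, and we give the $k$th of them the label
$(k-1)/w_i$. At most $t+N$ labels are $\leq t$. The server sends these parts in
order of label, so a part with label $t$ arrives by time $t+N$. Peer $i$ forwards
it to everyone else in the next $1/w_i$ rounds, and so finishes by time $M+N$. The
server then sends the other parts, at most $w_0M+N$ of them, to all peers. In all
it makes at most $M+(N-1)(w_0M+N)\leq c_0M+N^2$ uploads.
\end{proof}

\section{Centralized Schedules for General Capacities}\label{s:upper}

We now show that Lemma~\ref{l:lower} is nearly tight for every network.

\begin{theorem}\label{t:upper}
For all $N$, $M$ and capacities,
\begin{align}
\Rp&\leq M+H+O(\log\log H),\label{e:up1}\\
R&\leq M+H+O\bigl(\log\log H+\sqrt{\min\{H,\log\log M\}}\bigr).\label{e:up2}
\end{align}
\end{theorem}

The schedule has two stages. In the first, each part follows a scaled-down
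version of the doubling process. The scaling leaves room for the other parts, and
costs only its logarithm in time. In the second, all capacity left over from the
first stage is used to finish the parts. By Lemma~\ref{l:small} we may suppose
throughout that $N$ exceeds any fixed constant.

\subsection{Slots, copies and agents}

Each node with $c_i>0$ divides time into consecutive \emph{slots} of length
$1/c_i$. We give slots to parts and postpone the choice of receivers, using the
following accounting. A slot given to a part produces a \emph{copy} of it when the
slot ends. Each part has one \emph{release} slot at the server. Before a node uses
any other slots for the part it must be \emph{enlisted}, and this consumes one
existing copy. We allow a node, even the server, to be enlisted several times.

If every part is given exactly $N$ slots under these rules, then we have a valid
schedule. Indeed, each peer that uploads the part receives it from the slot whose
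copy first enlisted that peer. The remaining slots are matched arbitrarily with
the remaining peers.

An \emph{agent} is a sequence of consecutive time intervals of equal length. The
intervals are its \emph{turns} and their length is its \emph{period}. Each turn
contains a designated slot of one fixed node, the \emph{host} of the agent. To
enlist an agent is to enlist its host, and to use a turn is to use the designated
slot. Agents allow one fast node to stand in for many slower ones.

Put $J=n-2$. Call a \emph{level} $j\leq J$ \emph{regular} if
$a_{j+1}\leq\frac32a_j$, and define
\[
\theta_j=\begin{cases}1/u_{2^j}&\text{if $j$ is regular,}\\
256\sqrt{a_j}&\text{otherwise.}\end{cases}
\]
From $U(2^{j+1})\leq U(2^j)+2^ju_{2^j}$ we get $u_{2^j}\geq2/a_{j+1}-1/a_j$. For
regular $j$ this gives
\begin{equation}\label{e:reg}
a_j\leq\theta_j\leq a_j+4(a_{j+1}-a_j)\leq3a_j\leq6 .
\end{equation}
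Along the regular levels $\theta_j$ is nondecreasing. Along the irregular levels
$a_j$ grows by factors of at least $3/2$. Consequently $\theta_j\leq400$ for all
$j$, and
\begin{equation}\label{e:sums}
\sum_{j\text{ regular}}\theta_j\leq H+8,\qquad
\sum_{j\text{ irregular}}\sqrt{a_j}\leq8 .
\end{equation}

\begin{lemma}\label{l:agents}
However the slots are positioned, there are $2^{j-4}$ agents of period at most
$\theta_j$ on each level $j=16,\ldots,J$, and a release slot inside $[p,p+2]$ for
each part $p=1,\ldots,M$, with no slot designated twice. An agent on a regular
level $j$ is a peer whose turns are its own slots, and its period is at least
$a_j/2$. The reciprocals of the periods of all these agents sum to at most $3c/8$.
\end{lemma}

\begin{proof}
For regular $j$ take $2^{j-4}$ peers whose ranks are multiples of 4 in
$(2^{j-1},2^j]$. Their periods lie between $1/u_{2^{j-1}}\geq a_{j-1}\geq a_j/2$
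and $\theta_j$. Over all levels their capacity is at most $c/4$.

For irregular $j$, a node whose rank $i\leq2^j$ is not a multiple of 4 may host up
to $\lfloor4a_ju_i\rfloor$ agents of period $\theta_j$. This provides at least
$3a_jU(2^j)-2^j=2^{j+1}$ agents. If $c_0<8$ we exclude the server, which loses at
most 64 of them, so there are still enough. By \eqref{e:sums}, the reciprocals of
the periods hosted by a node of capacity $u$ sum to at most $u/8$.

If $c_0<8$, release part $p$ in a slot that starts in $[p,p+1)$. If $c_0\geq8$,
treat the intervals $[p,p+1]$ as the turns of one more agent at the server. The
sum of reciprocals at any host is now at most $u/4$.

It remains to match turns to distinct slots inside them. Only finitely many turns
will matter. Each turn has length at least $4/u$, so the slots inside it form a
nonempty run. The turns whose runs lie within $k\geq1$ given consecutive slots all
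lie in an interval of length $(k+2)/u$. There are at most $(k+2)/4\leq k$ of them,
and Hall's theorem gives the matching.
\end{proof}

\subsection{Multiplying the copies}

A \emph{step from $k$ to $k'\geq2k$ with delay $d$} does the following, for a given
$t$. It starts with $k$ copies of each part $p$ at time $p+t$, and provides $k'$
unconsumed copies by time $p+t+d$. It uses at most $4k'$ slots for each part, and
no slot twice. Surplus copies are ignored. Steps that use disjoint sets of agents
can be concatenated.

Our first step works for any positions of the turns.

\begin{lemma}\label{l:any}
Let $g\geq1$. Any $\lceil(g+2)\theta\rceil2^gk$ agents of period at most $\theta$
provide a step from $k$ to $2^gk$ with delay $(g+2)\theta$.
\end{lemma}

\begin{proof}
Split the agents into $\lceil(g+2)\theta\rceil$ equal groups, which the parts use
in rotation. Given the stated delay, different parts do not conflict. Each of the
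$k$ copies of part $p$ gets a team $V_g$ of $2^g$ agents.

Number the turns of each agent so that turn 0 is the first to start at or after
$p+t$. Working backwards for $s=g,\ldots,1$, let $V_{s-1}$ be the half of $V_s$
whose turns $s$ start earliest. Enlist the single member of $V_0$. Inductively, the
members of $V_{s-1}$ use their turns $s-1$. These end no later than the start of
turn $s$ of any member of $V_s\setminus V_{s-1}$, so their copies can enlist those
members in time. Finally all of $V_g$ use their turns $g$. This gives $2^g$ copies
by time $p+t+(g+2)\theta$, from fewer than $2^{g+1}$ slots.
\end{proof}

This step runs at the pace of its slowest agent and keeps some agents for $g+1$
turns. The next one lets the pace change from level to level, and keeps each agent
for only $O(\log g)$ turns.

\begin{lemma}\label{l:fib}
There is a constant $\kappa$ with the following property. Let the levels
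$j,\ldots,j+g-1$ be regular, with $a_{j+g-1}\leq2a_j$, and put
$\theta=\theta_{j+g-1}$. Let $k=2^{j-\mu}$, where $16\leq\mu\leq j$ and
$2^\mu\geq\kappa\log g$. Let $q$ be the least power of two with $q\geq g+2$. Then
the agents of these levels provide a step from $k$ to $2^gk$ with delay
$\theta_j+\cdots+\theta_{j+g-1}+3\theta$
\begin{itemize}
\item[(a)] always, if pausing is allowed;
\item[(b)] without pausing, with probability at least $1-Mq^2e^{-k/q}$, if
$k\geq q$ and the slots of these peers are shifted independently and uniformly at
random.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\ell=1+\log_2q$. Define $x_0=1$, $x_s=0$ for $s<0$, and
$x_{s+1}=x_s+\cdots+x_{s-\ell+1}$ for $s\geq0$. For $s\geq1$ we have
$x_{s+1}=2x_s-x_{s-\ell}$. So $x_s/2^{s-1}$ equals 1 at $s=1$, never increases, and
falls by at most $2^{-\ell}$ at a time. Hence
\[
x_s\leq2^s,\qquad x_{g+2}\geq2^g,\qquad x_1+\cdots+x_{g+2}\leq2^{g+2}.
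\]

We use generations $s=0,\ldots,g+1$. Generation $s$ has its own pool of
$2^{j+s-8}$ agents from level $j(s)=\min\{j+s,j+g-1\}$, which is possible by
Lemma~\ref{l:agents}. Let $L$ be the least power of two with $L\geq6(\ell+1)$.
Split each pool into $L$ equal groups, which the parts use in rotation. Choose
$\kappa$ so that $2^\mu\geq2^{15}L$. A group in generation $s$ then has at least
$128\cdot2^sk$ agents. In both constructions below, the work of a group for part
$p$ lies in the translate by $p$ of a fixed interval of length
$(\ell+1)\theta\leq L$. So different parts do not conflict. Fix $p$ and put
$T_0=p+t$ and $T_{s+1}=T_s+\theta_{j(s)}$.

(a) At time $T_s$ enlist $x_sk$ agents of generation $s$. Each starts an upload at
full rate at each of the times $T_s,\ldots,T_{\min\{s+\ell-1,\,g+1\}}$. Since
$\theta_{j(s)}$ is nondecreasing, an upload started at $T_i$ ends by $T_{i+1}$.
By the recurrence, the required $x_sk$ copies are available at each time $T_s$, and
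$x_{g+2}k\geq2^gk$ copies are available at time $T_{g+2}$.

The peers used here give up their original slots. We regard the uploads just
described as slots, and cut the rest of the time of peer $i$ into successive
portions of total length $1/c_i$. These portions are its other slots. An upload in
such a slot may have to pause.

(b) By \eqref{e:reg} and Lemma~\ref{l:agents}, all periods lie in
$[\theta/12,\theta]$. Put $\eta=\theta/(12q)$ and split the $k$ copies equally
among $q$ \emph{lanes} $i=0,\ldots,q-1$. An agent of generation $s$ is eligible for
lane $i$ if one of its turns starts in the window
\[
[\,T_s+(i+s)\eta,\;T_s+(i+s+1)\eta\,).
\]
In each lane enlist $x_sk/q$ eligible agents of generation $s$. Each uses
$\min\{\ell,g+2-s\}$ consecutive turns, beginning with the one that starts in the
window. The $r$th of these ends before $T_{s+r}+(i+s+1)\eta$, and thus before the
window of generation $s+r$ in the same lane opens. So the counting in (a) applies
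in every lane. The final copies exist by time
$T_{g+2}+2q\eta\leq T_{g+2}+\theta$.

We need enough eligible agents. The $q$ windows of a generation form a half-open
interval of length $\theta/12$, so no agent is eligible for two lanes. For a fixed
lane, agents are eligible independently, each with probability at least $1/(12q)$.
The expected number in the group is therefore at least $8\cdot2^sk/q$. By the
Chernoff bound, the number is less than half its mean with probability at most
$e^{-k/q}$. A union bound over parts, generations and lanes finishes the proof.
\end{proof}

\subsection{Using the remaining capacity}

\begin{lemma}\label{l:flood}
Suppose that the release slots and a concatenation of the above steps provide
$2^{J-16}$ copies of each part $p$ by time $p+D$. Then there is a schedule of
makespan at most $M+D+O(1)$. It pauses uploads only if Lemma~\ref{l:fib}(a) was
used.
\end{lemma}

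\begin{proof}
Call the slots used so far \emph{reserved} and the others \emph{free}. Each step
at least doubles the number of copies, so a part has at most
$1+8\cdot2^{J-16}<N$ reserved slots. It has at least $\varepsilon N$ unconsumed
copies, where $\varepsilon=2^{-18}$. Put $W=96/\varepsilon$ and let $T$ be the
least multiple of $W$ that exceeds $M+D+W+9$. Cut $[0,T)$ into \emph{epochs}
$[wW,(w+1)W)$. The \emph{supply} of an epoch consists of the free slots that start
in it and end by time $T$.

At most two slots of a node straddle any instant. So an interval of length $t$
contains at least
\begin{equation}\label{e:slots}
ct-4(N+1)\geq N(t-8)
\end{equation}
whole slots. By Lemma~\ref{l:agents}, and since there are at most $N/16$ agents,
at most $3cW/8+N/8+W+3\leq cW/2+N$ reserved slots meet an epoch. Hence every supply
has at least $cW/2-9N\geq NW/3$ slots.

We order each supply as follows. Call a node small if it has fewer than $W/12$
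slots in the supply, and large otherwise. The large nodes have at least $NW/6$
slots. List these node by node. After every $W/12$ of them insert all the slots of
one small node, until no small node is left; there are at least $2N$ places to do
so. Any $N$ consecutive slots of the resulting list belong to at most
$24N/W+3\leq\varepsilon N/2$ nodes.

Now treat the epochs in order. In epoch $w$ take the parts with $p+D\leq wW$ in
increasing order. Give each the next slots of the list until it has $N$ slots in
all, or the list runs out. Every supply has more than $N$ slots, so a part draws on
at most two epochs. Its free slots thus belong to at most $\varepsilon N$ nodes,
and its copies suffice to enlist them at time $p+D$.

Suppose some part ends with fewer than $N$ slots. Let $w$ be the last epoch whose
supply was not used up. It exists because epoch 0 serves no part. After epoch $w$,
all parts with $p\leq wW-D$ have $N$ slots. Every slot inside $[(w+1)W,T]$, reserved
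or free, is therefore given to one of the other parts, of which there are at most
$M-wW+D+1$. By \eqref{e:slots},
\[
T-(w+1)W-8\leq M-wW+D+1,
\]
contrary to the choice of $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

We shall choose an integer $\mu\geq16$ with $2^\mu=O(H+1)$. Since $N$ is large,
$\mu<J$. The release slot gives one copy of part $p$ by time $p+2$. Each level
$j=\mu,\ldots,J-1$ is responsible for raising the number of copies from
$2^{j-\mu}$ to $2^{j+1-\mu}$.

An irregular level does this by Lemma~\ref{l:any} with $g=1$. It needs at most
$2400\cdot2^{j-\mu}\leq2^{j-4}$ agents, and by \eqref{e:sums} these steps have total
delay $O(1)$. At the end we apply the same lemma $\mu-16$ more times, with disjoint
sets of agents from level $J$, to pass from $2^{J-\mu}$ to $2^{J-16}$ copies. This
needs at most $2400\cdot2^{J-16}\leq2^{J-4}$ agents and has delay $O(\mu)$.

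A \emph{stretch} is a maximal run of consecutive regular levels in
$[\mu,J-1]$ on which $\lfloor\log_2a_j\rfloor$ is constant. We cut each stretch,
from the left, into \emph{blocks} of prescribed lengths, except that its last block
may be shorter. Each block $B$ is handled by one step. Its \emph{overhead} is the
delay of that step minus $\sum_{j\in B}\theta_j$. By \eqref{e:sums} and
Lemma~\ref{l:flood}, the makespan is at most
\begin{equation}\label{e:total}
M+H+O(\mu)+\text{total overhead}.
\end{equation}

Write $\theta(B)$ for the last $\theta_j$ in $B$. We use two facts.
\begin{itemize}
\item[(i)] The sum of $\theta(B)$ over blocks that end a stretch is $O(1)$. Indeed
$\theta(B)\leq3a_j$, where $j$ is the last level of $B$, and level $j+1$ is
irregular, or has a larger value of $\lfloor\log_2a_{j+1}\rfloor$, or is $J$. The
first two cases give geometric sums.
\item[(ii)] Within a range of levels whose $a_j$ sum to $H'$, the sum of
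$\theta(B)$ over blocks of length at least $g$ is at most $6H'/g$. Indeed
$\theta(B)\leq6a_j$ for every $j\in B$.
\end{itemize}

\noindent{\bf Case 1:} Pausing is allowed.

\noindent Use Lemma~\ref{l:fib}(a) on blocks of length $\lceil H\rceil$. We may take
$\mu=O(\log\log H)$. Each overhead is $3\theta(B)$, and by (i) and (ii) their sum is
$O(1)$. This proves \eqref{e:up1}.
\medskip

\noindent{\bf Case 2:} There is no pausing and $H\leq\log\log M$.

\noindent Use Lemma~\ref{l:any} on blocks of length $g$, taking the agents from the
last level of each block. There are enough if $2^\mu\geq192(g+2)$. A block that
starts at level $j$ has overhead at most $g(\theta(B)-\theta_j)+2\theta(B)$. The
differences $\theta(B)-\theta_j$ sum to at most 6, since $\theta_j$ is
nondecreasing along the regular levels. So over a range as in (ii) the total
overhead is
\begin{equation}\label{e:sqrt}
O(g+H'/g).
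\end{equation}
Taking $g=\lceil\sqrt H\rceil$ and $\mu=O(\log H)$ gives \eqref{e:up2}.
\medskip

\noindent{\bf Case 3:} There is no pausing and $H>\log\log M$.

\noindent Put $\lambda=\lceil\log\log M+\log\log H\rceil$. Let $\mu$ be least such
that $2^\mu\geq K(\lambda+\log H)$, where $K$ is a large constant. Then
$\mu=O(\log\lambda+\log\log H)=O(\lambda)$. Let $j_1=K'\lambda$, where $K'$ is a
much larger integer constant, and split any stretch that crosses $j_1$ at that
point. Fact (i) remains true.

Below level $j_1$ proceed as in Case 2, with $g=\lceil\sqrt\lambda\rceil$. Here
$H'\leq2j_1$, so the overhead is $O(\sqrt\lambda)$ by \eqref{e:sqrt}.

From level $j_1$ on, use Lemma~\ref{l:fib}(b), and prescribe length
$\min\{j^2,\lceil H\rceil\}$ for a block that starts at level $j$. A block of
length $j^2$ at least squares the level number, so only $O(\log\log H)$ blocks have
length $j^2<\lceil H\rceil$. Each has overhead at most 18. The other blocks have
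total overhead $O(1)$ by (i) and (ii).

For a block that starts at $j\geq j_1$ we have
$q\leq3j^2\leq2^{j/2}\leq k$. If $K'$ is large enough, its step fails with
probability at most
\[
2^{2^\lambda}\cdot9j^4\exp\bigl(-2^{j/2}/(3j^2)\bigr)\leq2^{-j}.
\]
So there are positions of the slots for which all these steps succeed. The other
steps work for any positions. Now \eqref{e:total} is
$M+H+O(\sqrt\lambda+\log\log H)$, which proves \eqref{e:up2}.
\hfill\rule{8pt}{8pt}

\section{Lower Bound with Pausing}\label{s:pause}

In this section and the next, $N=2^n-1$ and peer $i$ belongs to \emph{tier}
$\lfloor\log_2i\rfloor$. Thus tier $j$ has $2^j$ peers, for $0\leq j<n$. We choose
networks in which both inequalities of \eqref{e:norm} are equalities.

Consider a schedule of makespan $M+D$ in such a network. Let $\rho_p$ be the time
at which part $p$ first reaches a peer, and number the parts in order of these
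times. Since $c_0=1$ we have $\rho_p\geq p$. Call a part \emph{simple} if the
server uploads it only once. At most $D$ parts are not simple.

A simple part has a binary \emph{tree}, whose $N-1$ internal vertices are its
uploads by peers and whose $N$ leaves are the peers. To define it, order each
peer's uploads of the part by finishing time. The root is the first upload of the
peer that received the part from the server. An upload from $v$ to $v'$ has two
children. One is the next upload of $v$, or the leaf $v$ if there is none. The
other is the first upload of $v'$, or the leaf $v'$ if there is none.

\begin{theorem}\label{t:pause}
For every large $n$ there is a network of $2^n-1$ peers, with all capacities within
a factor of two of each other and $H=\Theta(n)$, such that for all $M\geq n^2$,
\[
\Rp\geq M+H+\tfrac14\log_2\log_2n-O(1).
\]
\end{theorem}

The idea is that in a nearly balanced tree the important peers upload the part
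$\Omega(\log n)$ times each. A peer can do that for only a fraction $O(1/\log n)$
of the parts. Most parts must therefore use peers that are about $\log\log n$ tiers
slower than the best.
\medskip

\begin{proof}
Give the peers of tier $j$ capacity $1/\tau_j$, where $\tau_j=\sigma(1+j/n)$, and
let $c_0=1$. Choose $\sigma$ so that the peers have total capacity $N-1$. Then
$1/2\leq\sigma\leq1$, all capacities lie in $[1/(2\sigma),1/\sigma]$, and
$n/2\leq H\leq\sum_j\tau_j$. Take a schedule of makespan $M+D$. We may assume that
$D\leq H+\log_2\log_2n\leq3n$. Write $\E$ for the average over simple parts. A peer
makes at most $2(M+D)\leq4(M-D)$ uploads, so
\begin{equation}\label{e:budget}
\text{each peer makes on average at most 4 uploads of a simple part.}
\end{equation}

(i) \emph{The mean delay is at most $D+O(1)$.} Let
$\bar t(e)=\int t\,dx_e(t)$ be the mean time at which the data of upload $e$ are
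sent, and let $p(e)$ be its part. The peers make $Q$ uploads, where
$(N-1)M-D\leq Q\leq(N-1)M$. Their total rate is at most $N-1$, and they upload each
part at most $N-1$ times. Summing over their uploads, we get
\[
\sum_e\bar t(e)\leq Q(M+D)-\frac{Q^2}{2(N-1)},\qquad
\sum_e\rho_{p(e)}\geq\frac{Q^2}{2(N-1)} .
\]
So the nonnegative numbers $\bar t(e)-\rho_{p(e)}$ have mean at most $D+D/(N-1)$.
Restricting to simple parts increases the mean by a factor of at most $M/(M-D)$,
which leaves it at most $D+O(1)$.

In the tree of a simple part $p$, let $y(e)$ be the tier of the uploader of $e$.
Let $d(e)$ be the sum of $\tau_{y(f)}$ over the uploads $f$ on the path from the
root to $e$ inclusive. By induction along the tree, $e$ finishes no earlier than
$\rho_p+d(e)$. If a peer of capacity $1/\tau$ receives the part at time $t$ and
uploads it $k$ times, then the values $\bar t(e)$ of these uploads sum to at least
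$kt+\tau k^2/2$. This is at least the sum of their values $\rho_p+d(e)-\tau/2$.
Hence $d(e)$ also has mean at most $D+O(1)$.

Let the \emph{weight} $w(e)$ of a vertex be the fraction of the leaves that lie in
its subtree. The subtree of an upload $e$ contains $Nw(e)-1$ uploads, so
$\sum_ed(e)=\sum_e(Nw(e)-1)\tau_{y(e)}$. Therefore
\begin{equation}\label{e:mean}
\E\sum_ew(e)\tau_{y(e)}\leq D+O(1).
\end{equation}
Here and below, sums are over the uploads of the tree. In particular
$\E\sum_ew(e)=O(n)$.
\medskip

(ii) \emph{The trees are nearly balanced.} Put $x(e)=-\log_2w(e)$. Let $h(e)$ be
the binary entropy of the proportions in which $e$ divides its weight between its
children, and put $X=\sum_ew(e)(1-h(e))\geq0$.

Follow the path from the root to a uniformly random leaf. Along it $x$ rises from 0
to $\log_2N$. The path visits $e$ with probability $w(e)$. The next increment of
$x$ then has mean $h(e)$ and second moment at most 4. It follows that
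$\sum_ew(e)h(e)=\log_2N$ and that, for $F(x)=x+x^2/(2n)$,
\[
F(\log_2N)\leq\sum_ew(e)\Bigl(1+\frac{x(e)}n\Bigr)-X+\frac2n\sum_ew(e).
\]
Now $\sigma F(\log_2N)\geq\sum_j\tau_j-O(1)\geq H-O(1)$. Together with
\eqref{e:mean} this gives
\begin{equation}\label{e:key}
D\geq H+\sigma\,\E X+\frac\sigma n\,\E\sum_ew(e)\bigl(y(e)-x(e)\bigr)-O(1).
\end{equation}

For real $z$, the condition $y(e)-x(e)\leq z$ says that $w(e)\leq2^{z-y(e)}$. By
\eqref{e:budget}, the uploads that satisfy it have average total weight at most
$4n2^z$. Integrating over $z\leq0$ gives
\begin{equation}\label{e:neg}
\E\sum_ew(e)\max\{x(e)-y(e),0\}\leq6n .
\end{equation}
Now \eqref{e:key} and our assumption on $D$ imply $\E X=O(\log\log n)$.
\medskip

(iii) \emph{Balanced trees must use slower peers.} Call an upload balanced if each
child has at least a quarter of its weight. Otherwise $1-h(e)>1/6$, so the
unbalanced uploads have total weight at most $6X$. Put
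$\ell=\lfloor\frac14\log_2n\rfloor$. Call $e$ good if it is the first of $\ell$
consecutive balanced uploads of the same peer.

If $e$ is not good, follow its uploader down the tree. After $i<\ell$ balanced
uploads we reach an unbalanced upload or a leaf, of weight at least $4^{-i}w(e)$.
That vertex and $i$ determine $e$. The leaves have total weight 1. So the uploads
that are not good have total weight at most $4^\ell(6X+1)$, and the average of this
is $o(n)$.

Take $z=\log_2(\ell/64)$, which is positive for large $n$. Consider a peer of tier
$y$ that uploads the part $k$ times, and its good uploads of weight at most
$2^{z-y}$. The first of these and the $\ell-1$ uploads after it have total weight at
most $4\cdot2^{z-y}$, because each weight is at most $3/4$ of the preceding one.
Remove these $\ell$ uploads and repeat. We find that the good uploads in question
have total weight at most $4\cdot2^{z-y}k/\ell$. By \eqref{e:budget}, the good
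uploads with $y(e)-x(e)\leq z$ therefore have average total weight at most
$16n2^z/\ell=n/4$.

The total weight of all uploads is at least $\log_2N$. Hence those with
$y(e)-x(e)>z$ have average total weight at least $n/2$. By \eqref{e:key} and
\eqref{e:neg}, $D\geq H+z/4-O(1)$, as required.
\end{proof}

The excess is indeed due to pipelining. When capacities are within a factor of two,
every level is regular. By \eqref{e:reg}, plain doubling in order of rank then
spreads a single part in at most $1+\sum_{j<n}1/u_{2^j}=H+O(1)$ rounds.

\section{Lower Bound without Pausing}\label{s:nopause}

Without pausing, the cost can be much larger.

\begin{theorem}\label{t:nopause}
For every large even square $n$ there is a network of $N=2^n-1$ peers, with all
capacities within a factor of two of each other and $H=\Theta(n)$, such that for
all $M\geq2^{7N}$,
\[
R\geq M+H+\sqrt n/25 .
\]
\end{theorem}

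The network has $\sqrt n$ classes of peers, with almost equal capacities inside
each class. The small differences make the peers drift relative to each other,
until at some time every class works in step. A part then typically loses a
constant amount of time whenever it passes from one class to the next.
\medskip

\begin{proof}
Put $G=\sqrt n$, $Z=n^3$, $\eta=1/100$ and $\varepsilon_i=\eta^i/Z$. For
$0\leq r<G$, \emph{class} $r$ consists of the tiers $j$ with
$\lfloor j/G\rfloor=r$. A peer $i$ in class $r$ has capacity
\[
c_i=1/\tau_r-\varepsilon_i,\qquad\text{where now }\tau_r=\sigma(1+r/G).
\]
Let $c_0=1$, and choose $\sigma$ so that the peers have total capacity $N-1$. Again
$1/2\leq\sigma\leq1$ and all capacities lie in $[1/(2\sigma),1/\sigma]$. With
$H_0=G\sum_r\tau_r\leq2n$, we have $n/2\leq H\leq H_0+1$. Take a schedule of
makespan $M+D$ in which nodes make one upload at a time. We may assume $D\leq3n$.
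Write $\|x\|$ for the distance from $x$ to the nearest integer.
\medskip

(i) \emph{At some time every class works in step.} The total unused capacity is
$ND$, so the idle times of all nodes sum to at most $2ND$. Since $M\geq2^{7N}$, the
schedule contains at least $12Nn/\eta$ disjoint intervals of length
$2/\varepsilon_N+Z$. In one of them, say $I$, the total idle time is at most
$\eta/2$. So for each peer $i$ there is a $\varphi_i$ such that
$\|c_it-\varphi_i\|\leq\eta$ whenever $i$ starts an upload at a time $t\in I$.

Every interval of length $2/\varepsilon_i$ contains an interval of length
$2\eta/\varepsilon_i=2/\varepsilon_{i-1}$ on which
$\|\varepsilon_it+\varphi_i\|\leq\eta$. Apply this for $i=N,\ldots,1$, starting
from the initial segment of $I$. We obtain a time $t_0$ that satisfies all $N$
inequalities, with $[t_0,t_0+Z]\subseteq I$. Since $\varepsilon_iZ\leq\eta$,
\begin{equation}\label{e:sync}
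\|t/\tau_r\|\leq3\eta\quad
\text{whenever a peer of class $r$ starts an upload at $t\in[t_0,t_0+Z]$.}
\end{equation}

(ii) \emph{The mean delay is then at most $D+3$.} We have
$\rho_{p+1}\geq\rho_p+1$, and hence $p\leq\rho_p\leq p+D$. Let $P$ be the set of
simple parts with $t_0<p\leq t_0+Z-6n$. Then $|P|\geq Z-10n$, and
$[\rho_p,\rho_p+3n]\subseteq[t_0,t_0+Z]$ for $p\in P$. Let $d(p,v)$ be the time from
$\rho_p$ until peer $v$ holds part $p$, or $3n$ if that is smaller.

By any time $t\leq M+D$, at least $N(t-D)$ units of work have been done, and at most
$N+1$ uploads are in progress. At most $t$ parts have $\rho_p\leq t$. So there are
at most $N(D+2)$ pairs $(p,v)$ for which $\rho_p\leq t$ but $v$ lacks $p$.
Integrating over $[t_0,t_0+Z]$ gives
\begin{equation}\label{e:little}
\frac1{N|P|}\sum_{p\in P}\sum_vd(p,v)\leq\frac{Z(D+2)}{Z-10n}\leq D+3 .
\end{equation}

(iii) \emph{Most paths cannot stay in the fast tiers.} Fix $p\in P$ and put
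$n'=n-\lceil4\log_2n\rceil$. For a peer $v$, consider the path in the tree of $p$
from the root to the upload that $v$ receives. (It is empty if $v$ receives $p$ from
the server.) The uploads on this path take place one after another, after time
$\rho_p$. If there are at least $n'$ of them, call the last $n'$, in order,
$f_0,\ldots,f_{n'-1}$.

Call $v$ exceptional if $d(p,v)<3n$ and either its path has fewer than $n'$
uploads, or some $f_j$ is made by a peer of tier less than $j$. The first
alternative holds for at most $2^{n'}$ peers. For the second, fix $j$. Fewer than
$2^j$ peers have tier less than $j$. Each starts at most $6n$ uploads in
$[\rho_p,\rho_p+3n)$, and each upload is $f_j$ for at most $2^{n'-1-j}$ peers $v$.
In all, at most $4n^22^{n'}=O(N/n^2)$ peers are exceptional.
\medskip

(iv) \emph{Changing class takes time.} Suppose $d(p,v)<3n$ and $v$ is not
exceptional. Let $s_j$ be the start of $f_j$, and $s_{n'}$ the end of $f_{n'-1}$.
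Define
\[
b_j=\sum_{i<j}\tau_{\lfloor i/G\rfloor},\qquad
\lambda_j=s_j-\rho_p-b_j,\qquad\Lambda=\lambda_{n'} .
\]
The uploader of $f_j$ has class at least $\lfloor j/G\rfloor$. So the lag
$\lambda_j$ is nonnegative and nondecreasing, and it rises by at least $1/(2G)$
whenever that class is strictly larger. Also
\begin{equation}\label{e:lag}
d(p,v)=b_{n'}+\Lambda\geq H_0-O(\log n)+\Lambda .
\end{equation}
For $1\leq r\leq G-2$ put
\[
\Lambda_r=\lambda_{rG+G/2}-\lambda_{rG-G/2},\qquad
\beta_r=\frac1{\tau_{r-1}}-\frac1{\tau_r},\qquad
\psi_r(t)=\|\beta_r(t+b_{rG})\| .
\]
Note that $\sum_r\Lambda_r\leq\Lambda$ and $1/(4G)\leq\beta_r\leq2/G$. We claim that
\begin{equation}\label{e:claim}
\psi_r(\rho_p)\leq6\eta+2\Lambda_r+2\Lambda/G .
\end{equation}

This is trivial if $\Lambda_r\geq1/4$. Otherwise some $f_i$ with
$rG-G/2\leq i<rG$ is made in class $r-1$, and some $f_j$ with $rG\leq j<rG+G/2$ is
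made in class $r$. Consider the times
\[
t'=s_i+(rG-i)\tau_{r-1}=\rho_p+b_{rG}+\lambda_i,\qquad
t''=s_j-(j-rG)\tau_r=\rho_p+b_{rG}+\lambda_j .
\]
By \eqref{e:sync}, $\|t'/\tau_{r-1}\|$ and $\|t''/\tau_r\|$ are at most $3\eta$.
Since $0\leq t''-t'\leq\Lambda_r$ and $\tau_r\geq1/2$, we get
$\|\beta_rt'\|\leq6\eta+2\Lambda_r$. Finally $\beta_r\lambda_i\leq2\Lambda/G$,
which proves \eqref{e:claim}.

Summing \eqref{e:claim} gives $\sum_r\psi_r(\rho_p)\leq6\eta G+4\Lambda$. So by
\eqref{e:lag},
\begin{equation}\label{e:each}
d(p,v)\geq H_0+\frac14\Bigl(\sum_r\psi_r(\rho_p)-6\eta G\Bigr)-O(\log n).
\end{equation}
The right-hand side is less than $3n$. Thus \eqref{e:each} also holds when
$d(p,v)=3n$, and the exceptional peers affect its average by only $O(1/n)$.
\medskip

(v) \emph{Averaging over parts.} The function $\psi_r$ has period at most $4G$, mean
$1/4$, and slope at most $2/G$ in absolute value. The intervals
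$[\rho_p,\rho_p+1)$ for $p\in P$ are disjoint and cover all but $10n$ of the length
of $[t_0,t_0+Z]$. So the average of $\psi_r(\rho_p)$ over $P$ is $1/4+O(1/G)$. From
\eqref{e:little} and \eqref{e:each},
\[
D\geq H_0+\tfrac14\bigl(\tfrac14-6\eta\bigr)G-O(\log n)
=H_0+0.0475\,G-O(\log n).
\]
This exceeds $H+G/25$ when $n$ is large.
\end{proof}

The three theorems together determine the worst case in both models.

\begin{theorem}\label{t:worst}
Let $N$ be large and take suprema over all networks with at most $N$ peers. Uniformly
for $M\geq\log_2N$,
\begin{align*}
\sup\,(\Rp-M-H)&=\Theta(\log\log\log N),\\
\sup\,(R-M-H)&=\Theta\bigl(\log\log\log N+\sqrt{\min\{\log N,\log\log M\}}\bigr).
\end{align*}
If the supremum is taken over $M$ as well, then
$\sup\,(R-\Rp)=\Theta(\sqrt{\log N})$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{t:upper}, Lemma~\ref{l:lower} and
$H\leq\log_2N+2$. Theorem~\ref{t:pause} with $n=\lfloor\sqrt{\log_2N}\rfloor$ gives
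the lower bound $\Omega(\log\log\log N)$ in both models. For the square root term,
apply Theorem~\ref{t:nopause} with the largest even square $n$ such that
$2^n\leq\min\{N,\frac17\log_2M\}$. If there is no such $n$ large enough for that
theorem, then the term is $O(1)$ and there is nothing to prove.

For the last statement, take the largest even square $n$ with $2^n\leq N$ and any
$M\geq2^{7N}$. By \eqref{e:up1}, the network of Theorem~\ref{t:nopause} has
$R-\Rp\geq\sqrt n/25-O(\log\log n)$.
\end{proof}

\section{Discussion}\label{s:disc}

The equal-capacity formula $R=M+H-1$ does not extend to general capacities with any
constant error, but it comes very close to doing so. In both models the error is
$O(\log\log(M+H))$, and Theorem~\ref{t:pause} with $M=n^2$ shows that this is best
possible as a function of $M+H$. Thus $T_\infty(1+H/M)$, which is computed by
sorting the capacities, is an asymptotically accurate benchmark for finite $M$. We
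have not tried to make the constants small.

As for the assumptions of \cite{mww}, they cannot be dropped without changing the
minimal makespan by an unbounded number of rounds. Dropping continuity alone is
enough, since in our schedules with pausing no node ever transmits two uploads at
once. On the other hand, Theorem~\ref{t:upper} shows that a large difference
requires an enormous number of parts or of peers.

We have not determined the worst case for $M<\log_2N$, and the lower bounds are
proved only for schedules without network coding. Both constructions also make the
server constraint and the total capacity constraint tight together. It would be
interesting to know how quickly the excess falls when one of them has some slack,
and what becomes of it with download constraints or with several sources.

\end{document}
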